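\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}

\title[Variance thresholds for polynomials of spin glasses]{Variance thresholds for polynomials of the $\pm J$ spin glass on random regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gheissari, Lubetzky and Peres (2018) showed that a degree-$d$ polynomial with bounded coefficients in the $N$ spins of a zero-field Ising model has variance $O(N^d)$, provided that the ferromagnet with couplings $|J_{ij}|$ is contracting. We show that the ferromagnet marks a real threshold. For the $\pm J$ spin glass on a random regular graph and every fixed $d$, we determine the largest variance of such a polynomial throughout the paramagnetic phase, up to factors bounded in probability. For $d\le2$ it has order $N^d$. For $d\ge3$ it has order $N^d$ only above the critical temperature of the ferromagnet; below that temperature the exponent rises continuously towards $d+\lfloor (d-1)/2\rfloor$. Strictly below the spin glass temperature the order is $N^{2d}$ for odd $d$. As an application, $d+\lfloor (d-1)/2\rfloor$ is the optimal exponent for zero-field Ising models whose Glauber dynamics has a spectral gap of order $1/N$.
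\end{abstract}

\maketitle

\section{Introduction}

Polynomials of weakly dependent spins are expected to fluctuate on the same scale as polynomials of independent ones. We examine the limits of this principle for the zero-field Ising model
\[
\pi(\sigma)\propto\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big),\qquad \sigma\in\{\pm1\}^N,
\]
where $J$ is a symmetric matrix with zero diagonal.

\begin{definition*}
Let $V_d=V_d(\pi)$ be the maximum of $\var_\pi(f)$ over all $f\in\R[\sigma_1,\ldots,\sigma_N]$ of total degree at most $d$ with coefficients in $[-1,1]$.
\end{definition*}

Gheissari, Lubetzky and Peres~\cite{GLP} proved that, for fixed $d$,
\begin{equation}\label{eq:glp}
V_d=O(N^d),
\end{equation}
together with a stretched exponential tail bound at scale $N^{d/2}$ that carries a polynomial prefactor. For quadratic forms they assume that the Glauber dynamics of $\pi$ contracts Hamming distance at rate $\Omega(1/N)$. For general $d$ they assume this of a different model, the ferromagnet with couplings $|J_{ij}|$. Both assumptions follow from Dobrushin's condition $\max_i\sum_j|J_{ij}|\le1-\alpha$. Under that condition, similar tail bounds were found independently by Daskalakis \emph{et al.}~\cite{DDK}, the prefactor was removed by G\"otze \emph{et al.}~\cite{GSS}, and multilevel bounds were given by Adamczak \emph{et al.}~\cite{AKPS}.

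Passing to $|J_{ij}|$ discards all cancellations between couplings, and for functional inequalities this is now known to be wasteful. Bauerschmidt and Bodineau~\cite{BB} and Eldan \emph{et al.}~\cite{EKZ} obtained log-Sobolev and Poincar\'e inequalities assuming only that the operator norm satisfies $\|J\|<\frac12$. It is thus natural to suspect that the ferromagnet in~\cite{GLP} is an artifact of the proof. We show that it is not.

Our example is the \emph{$\pm J$ spin glass} on a uniformly random $\Delta$-regular graph $G$ on $N$ vertices. Here $J_{ij}=\beta s_{ij}$ on the edges of $G$, for i.i.d.\ uniform signs $s_{ij}$, and $J_{ij}=0$ elsewhere. Throughout, set
\[
b=\Delta-1,\qquad \theta=\tanh\beta,\qquad k=\lfloor (d-1)/2\rfloor.
\]
The corresponding ferromagnet is critical at $b\theta=1$ (see, e.g.,~\cite{MS}), whereas the paramagnetic phase of the spin glass is the larger range $b\theta^2<1$ (cf.~\cite{CCST,CLMS,GT}). For nonnegative random variables, write $X\lesssim Y$ if $X/Y$ is bounded in probability as $N\to\infty$ with $\Delta N$ even, and $X\asymp Y$ if also $Y\lesssim X$. We abbreviate ``with probability tending to one'' to w.h.p.

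\begin{maintheorem}\label{thm:main}
Fix $\Delta\ge3$, $\beta>0$ and $d\ge1$, and let $\pi$ be the $\pm J$ spin glass on a random $\Delta$-regular graph. If $b\theta^2<1$, then
\begin{equation}\label{eq:para}
V_d\asymp
\begin{cases}
N^d & \text{if } b\theta<1,\\
N^d(\log N)^{2k} & \text{if } b\theta=1,\\
N^{d+2k\log_b(b\theta)} & \text{if } b\theta>1.
\end{cases}
\end{equation}
If $b\theta^2=1$, then
\begin{equation}\label{eq:crit}
V_d/N^d\to\infty\quad\text{in probability}.
\end{equation}
If $b\theta^2>1$, then
\begin{equation}\label{eq:glass}
V_d\asymp N^{2d}\ \text{ for odd $d$},\qquad N^{2d-1}\lesssim V_d\lesssim N^{2d}\ \text{ for even $d$}.
\end{equation}
All the lower bounds are achieved by homogeneous multilinear polynomials with coefficients in $\{0,\pm1\}$.
\end{maintheorem}

In this model, then, \eqref{eq:glp} holds in probability for $d\le2$ if and only if $b\theta^2<1$, and for $d\ge3$ if and only if $b\theta<1$. Cubic polynomials of the spin glass detect the critical point of the ferromagnet. Taking $\Delta$ large gives the optimal exponent under spectral assumptions.

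\begin{maintheorem}\label{thm:spectral}
Fix $d\ge3$. Every zero-field Ising model whose heat-bath Glauber dynamics has spectral gap at least $\alpha/N$ satisfies
\begin{equation}\label{eq:universal}
V_d\le C(\alpha,d)\,N^{d+k}.
\end{equation}
Conversely, for each $0<\epsilon<\frac12$ there is a sequence of bounded-degree zero-field Ising models with $N\to\infty$, $\|J\|\le\epsilon$, spectral gap at least $(1-2\epsilon)/N$, and
\begin{equation}\label{eq:sharp}
V_d\ge N^{d+(1-\epsilon)k}.
\end{equation}
The same holds with~\eqref{eq:sharp} replaced by the two properties $\max_i\sum_j|J_{ij}|=1+\epsilon$ and $V_d\ge N^{d+c}$, for some $c(\epsilon)>0$.
\end{maintheorem}

\begin{remark}
The tail bound of~\cite{GLP}, with any polynomial prefactor, implies that $V_d=O(N^d\log^dN)$. Hence it also fails for the examples in Theorem~\ref{thm:spectral}. The offending polynomials have to depend on the signs $s_{ij}$, since averaging $\pi$ over the signs gives the uniform measure.
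\end{remark}

\begin{remark}
The closest earlier example is~\cite[Example~2.6]{AKPS}. It is a cubic polynomial of the Ising chain whose expected gradient is large, showing that the Hilbert--Schmidt bound for quadratic forms does not extend to degree three. Its variance is still $O(N^3)$. We use the same mechanism, fed by the correlations of all pairs of spins. Montanari and Rizzo~\cite{MR} argued non-rigorously that, on sparse random graphs, such correlations are heavy-tailed with a scale that is a temperature-dependent power of $N$.

Our upper bound uses a graphical expansion in the manner of Aizenman \emph{et al.}~\cite{ALR} to control cumulants of every order. For the Sherrington--Kirkpatrick model, the covariance matrix was controlled throughout the paramagnetic phase in~\cite{BSXY,EG}. On random regular graphs, Galanis \emph{et al.}~\cite{GSZ} recently bounded covariances with the energy up to the corresponding threshold of the antiferromagnet.
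\end{remark}

\begin{remark}
We do not determine the order of $V_d$ at $b\theta^2=1$, or for even $d$ when $b\theta^2>1$. Nor do we decide whether contraction of $\pi$ itself implies~\eqref{eq:glp} for all $d$.
\end{remark}

\section{Lower bounds in the paramagnetic phase}

In this section we construct the polynomials of large variance. Write $\sigma_S=\prod_{i\in S}\sigma_i$, and let
\[
\Sigma_{ij}=\E_\pi[\sigma_i\sigma_j],\qquad m_p=\sum_{i_1,\ldots,i_p}\big|\E_\pi[\sigma_{i_1}\cdots\sigma_{i_p}]\big|.
\]
Then $m_0=1$, $m_p=0$ for odd $p$, and $V_1\le m_2$. We denote the $L^2(\pi)$ norm by $\|\cdot\|_\pi$. The symbols $\P,\E$ refer to the graph and the signs, and $\E_s$ averages over the signs given $G$. Constants $c,C>0$ may depend on any fixed parameter but not on $N$, which is assumed to be large. With
\[
L=\lfloor\log_bN\rfloor,\qquad \chi=\sum_{\ell=0}^L(b\theta)^\ell,
\]
the assertion~\eqref{eq:para} reads $V_d\asymp N^d\chi^{2k}$.

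The following deterministic lemma reduces all our lower bounds to bounds on $\Sigma$.

\begin{lemma}\label{lem:products}
For every zero-field Ising model on a graph of maximum degree $\Delta$ with $|J_{ij}|\le\beta$,
\begin{equation}\label{eq:from-m2}
V_d\ge cN^{d-2k}m_2^{2k},
\end{equation}
and
\begin{equation}\label{eq:from-V1}
V_d\ge cV_1^d\ \text{ for odd $d$},\qquad V_d\ge cNV_1^{d-1}\ \text{ for even $d$}.
\end{equation}
These bounds are achieved by homogeneous multilinear polynomials with coefficients in $\{0,\pm1\}$.
\end{lemma}

\begin{proof}
Fix disjoint independent sets $I_1,I_2,I_3$ of size $\lfloor N/(3\Delta+3)\rfloor$. Let $I$ be one of them, and put $P_t=\sum_{S\subset I,\,|S|=t}\sigma_S$ for $1\le t\le d$. Given the spins outside $I$, those in $I$ are independent with variances at least $\cosh^{-2}(\Delta\beta)$. Expand $P_t$ in the conditionally centered spins and keep the terms of degree $t$. By orthogonality, every $g$ that does not involve the spins in $I$ satisfies
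\begin{equation}\label{eq:cond-var}
\var_\pi(gP_t)\ge cN^t\|g\|_\pi^2.
\end{equation}
In particular $\var_\pi(P_d)\ge cN^d$. For~\eqref{eq:from-m2} we may therefore assume that $k\ge1$ and that $m_2/N$ exceeds a large constant. For~\eqref{eq:from-V1} we may assume that $V_1/N$ does.

We next choose $I$, and a form $Q$ of degree $q$ that avoids it. For~\eqref{eq:from-m2}, take $q=2$ and
\[
Q=\sum_{i<j,\ i,j\notin I}\operatorname{sgn}(\Sigma_{ij})\sigma_i\sigma_j.
\]
Every pair misses one of $I_1,I_2,I_3$, so some choice of $I$ gives $\|Q\|_\pi\ge\E_\pi Q\ge(m_2-N)/6$. For~\eqref{eq:from-V1}, take $q=1$. By convexity $V_1$ is attained by a linear form with coefficients $\pm1$. Split it into its parts on and off $I_1$. One of these parts, $Q$, has $\|Q\|_\pi\ge\frac12\sqrt{V_1}$, and it avoids $I_2$ or $I_1$. Set $v=m_2$ if $q=2$ and $v=1$ if $q=1$. In both cases $\|Q\|_\pi^2/(Nv)$ exceeds a large constant.

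Given $1\le r\le d$, color the sites independently and uniformly with $r$ colors, and let $Q_a$ consist of the monomials of $Q$ all of whose sites have color $a$. For fixed $\sigma$, the mean of $Q_a$ is $r^{-q}Q$. Its derivative in the indicator that site $i$ has color $a$ is $\sigma_i$ times a form of degree $q-1$ with coefficients in $[-1,1]$, and so has squared $L^2(\pi)$ norm at most $v$. By the Efron--Stein inequality, some coloring satisfies $\sum_a\|Q_a-r^{-q}Q\|_\pi^2\le rNv$. For this coloring, Jensen's inequality and the triangle inequality give
\[
\|Q_1\cdots Q_r\|_\pi^{1/r}\ge\big\|\min_a|Q_a|\big\|_\pi\ge r^{-q}\|Q\|_\pi-\sqrt{rNv}\ge c\|Q\|_\pi.
\]
By~\eqref{eq:cond-var}, the polynomial $Q_1\cdots Q_kP_{d-2k}$ proves~\eqref{eq:from-m2}, and $Q_1\cdots Q_{d-1}P_1$ proves~\eqref{eq:from-V1} for even $d$. For odd $d$ use $Q_1\cdots Q_d$, which has mean zero.
\end{proof}

To estimate $m_2$ we use the high-temperature expansion. For a set of edges $F$, let $s_F=\prod_{e\in F}s_e$, let $\partial F$ be its set of odd-degree vertices, and let $\mu(F)$ be the dimension of its cycle space. Call $F$ \emph{even} if $\partial F=\emptyset$. Paths are always self-avoiding. Expanding $\prod_{ij\in E(G)}(1+\theta s_{ij}\sigma_i\sigma_j)$ gives
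\begin{equation}\label{eq:hte}
\E_\pi[\sigma_S]=\frac{Z_S}{Z},\qquad\text{where}\quad Z_S=\sum_{F:\,\partial F=S}\theta^{|F|}s_F,\quad Z=Z_\emptyset>0.
\end{equation}

An \emph{$r$-diagram} is a set $H$ of at most $\log^3N$ edges of $G$, together with marked vertices $x_1,\ldots,x_r$, not necessarily distinct, such that all the marks lie in one component of $(V(G),H)$ and every vertex of degree one in $H$ is marked. Let $n_\ell(i)$ be the number of vertices at distance $\ell$ from $i$.

\begin{lemma}\label{lem:graph}
Fix $0<\lambda<1/b$, $B\ge1$ and $r\ge1$.
\begin{enumerate}[\rm(a)]
\item The sum of $B^{\mu(H)}\lambda^{|H|}$ over all $r$-diagrams is $\lesssim N$.
\item With $\zeta$ ranging over the cycles of $G$, $\limsup_N\E\sum_{|\zeta|>t}\lambda^{|\zeta|}$ is finite for each $t\ge0$ and tends to $0$ as $t\to\infty$. Moreover,
\[
Y(\lambda):=\sum_{F\ \mathrm{even}}\lambda^{|F|}\lesssim1,
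\]
and for fixed $t$, w.h.p.\ the cycles of length at most $t$ are vertex-disjoint.
\item For $1\le\ell\le L-3$, the ball of radius $\ell$ about $i$ induces a tree with probability at least $1-Cb^{2\ell}/N$, and $\E[\Delta b^{\ell-1}-n_\ell(i)]\le Cb^{2\ell}/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We compute in the configuration model, which pairs $\Delta N$ half-edges uniformly. The result is simple with probability bounded away from zero, and on that event it has the law of $G$. Bounds on expectations of nonnegative variables thus carry over to $G$ up to a constant.

Consider a connected graph with $n\le\log^3N$ edges, cycle space of dimension $\mu$, and $v=n+1-\mu$ vertices. Its expected number of embeddings in $G$ is at most
\[
CN^v(\Delta N-2n)^{-n}\prod_x\Delta b^{\deg(x)-1}\le C'b^nN^{1-\mu}.
\]
Up to isomorphism, there are at most $(n+1)^{2r+4\mu}$ such graphs with $r$ marks covering the leaves. Indeed, delete $\mu$ edges to leave a spanning tree, and list the marks and the $2\mu$ ends of the deleted edges. The list contains every leaf of the tree. So the tree is built by attaching one path, possibly of length zero, for each listed vertex in turn, with at most $(n+1)^2$ choices of attachment point and length.

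Call a diagram connected if all its edges lie in the marked component. For $j\in\{0,1,2\}$, the sum of $B^{\mu(H)}$ over connected $r$-diagrams with $n$ edges and $\mu(H)\ge j$ therefore has expectation at most
\begin{equation}\label{eq:count}
Cb^nN(n+1)^{2r}\sum_{\mu\ge j}\Big(\frac{B(n+1)^4}{N}\Big)^{\mu}\le C'b^n(n+1)^{2r+4j}N^{1-j}.
\end{equation}
Taking $j=0$, connected diagrams contribute $O(N)$ in expectation to the sum in~(a). Any other nontrivial component of a diagram has minimum degree at least two. Let $U$ be the sum of $B^{\mu(H)}\lambda^{|H|}$ over all possible such components. Marking one vertex and taking $j=1$ shows that $\E U=O(1)$. The unmarked components contribute a factor of at most $e^U$, which proves~(a).

For~(b), the case $r=j=1$ of~\eqref{eq:count} handles cycles of length at most $\log^3N$. Longer cycles contribute at most $CN\sum_{n>\log^3N}(b\lambda)^n=o(1)$. Every even set is an edge-disjoint union of cycles, so $Y(\lambda)\le\exp(\sum_\zeta\lambda^{|\zeta|})$. The last claim follows from the case $j=2$.

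For~(c), expose the pairing breadth-first from $i$. Round $j\le\ell+1$ forms at most $\Delta b^{j-1}$ pairs, and each of them hits an already discovered vertex with probability at most $Cb^j/N$. The expected number of such collisions in round $j$ is thus at most $Cb^{2j}/N$. The ball is a tree if there are none in the first $\ell+1$ rounds, and a collision in round $j\le\ell$ removes at most $2b^{\ell-j}$ vertices from the sphere of radius $\ell$. Summing over $j$ gives both bounds.
\end{proof}

\begin{lemma}\label{lem:Z}
If $b\theta^2<1$, then $1/Z\lesssim1$.
\end{lemma}

\begin{proof}
We adapt the argument of~\cite{ALR}. Let $Z^{(t)}=\prod_{|\zeta|\le t}(1+\theta^{|\zeta|}s_\zeta)$. Then
\[
\log Z^{(t)}\ge\sum_{|\zeta|\le t}\theta^{|\zeta|}s_\zeta-C\sum_\zeta\theta^{2|\zeta|}.
\]
The $s_F$ are orthonormal given $G$, so by Lemma~\ref{lem:graph}(b) the right-hand side is bounded in $L^1$, uniformly in $t$ and $N$. Given $\epsilon>0$, there is thus $a>0$ such that $\P(Z^{(t)}<2a)\le\epsilon$ for all $t$.

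When the cycles of length at most $t$ are disjoint, $Z-Z^{(t)}$ is the sum of $\theta^{|F|}s_F$ over the even sets $F$ that contain a longer cycle. Removing that cycle leaves an even set, so
\[
\E_s(Z-Z^{(t)})^2\le Y(\theta^2)\sum_{|\zeta|>t}\theta^{2|\zeta|}.
\]
By Lemma~\ref{lem:graph}(b), we can choose $t$ with $\limsup_N\P(|Z-Z^{(t)}|>a)\le\epsilon$. Hence $\limsup_N\P(Z<a)\le2\epsilon$.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of the lower bound in~\eqref{eq:para}}}]
By~\eqref{eq:from-m2}, it is enough to show that $m_2\gtrsim N\chi$. Since $m_2\ge N$, we may assume that $b\theta\ge1$, so that $\chi\to\infty$.

Perturb the unit edge lengths slightly, so that shortest paths become unique and remain geodesics of $G$. Two such paths that share an edge then intersect in a single segment. Let $\Gamma$ be the set of these unoriented paths with between $1$ and $L$ edges, and define
\[
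Q(\sigma)=\sum_{\gamma\in\Gamma}s_\gamma\sigma_{\partial\gamma},\qquad W=\sum_{\gamma\in\Gamma}\theta^{|\gamma|}=\frac12\sum_i\sum_{\ell=1}^L\theta^\ell n_\ell(i).
\]
Each pair of sites appears at most once in $Q$, so $m_2\ge\E_\pi Q$. For fixed $t\ge3$, Lemma~\ref{lem:graph}(c) and Markov's inequality show that, with probability at least $1-Cb^{-t}$ (where $C$ does not depend on $t$),
\[
W\ge\frac N4\sum_{\ell=1}^{L-t}(b\theta)^\ell\ge c(t)N\chi.
\]
Thus $W\gtrsim N\chi$, and it remains to show that $|\E_\pi Q-W|\lesssim N$.

Put $\xi_{ij}=s_{ij}\sigma_i\sigma_j$, so that $Q=\sum_\gamma\prod_{e\in\gamma}\xi_e$. The functional $g\mapsto\E_s[Z\,\E_\pi g]$ averages over uniform $(s,\sigma)$ with the weight $\prod_e(1+\theta\xi_e)$. It is therefore an expectation under which the $\xi_e$ are i.i.d.\ signs of mean $\theta$, and $Q$ has mean $W$. Edge-disjoint paths give independent terms. If two paths share a segment of length $L-j\ge1$, then they extend it by $a\le j$ and $a'\le j$ edges, and the covariance of their terms is at most $\theta^{a+a'}$. A segment has at most $(a+1)b^a$ extensions by $a$ edges. Consequently,
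\begin{align*}
\E_s\big[Z\,\E_\pi(Q-W)^2\big]&\le\sum_{j=0}^{L-1}N\Delta b^{L-j-1}\Big(\sum_{a=0}^j(a+1)(b\theta)^a\Big)^2\\
&\le CN^2\sum_{j\ge0}(j+1)^4(b\theta^2)^j\le C'N^2.
\end{align*}
Markov's inequality and Lemma~\ref{lem:Z} give $\E_\pi(Q-W)^2\lesssim N^2$, as required.
\end{proof}

\section{Upper bounds in the paramagnetic phase}

Assume throughout this section that $b\theta^2<1$. We need two estimates: one on the absolute sums $m_p$, and one on cumulants that retains the cancellations between signs.

Let $T_{ij}(\lambda)$ be the sum of $\lambda^{|\gamma|}$ over all paths $\gamma$ from $i$ to $j$, with $T_{ii}=1$. For $\lambda<1/b$ we have $\sum_jT_{ij}(\lambda)\le C$. Every edge set $F$ is an edge-disjoint union of an even set and of paths that pair up $\partial F$. So, if $p$ is even and $S$ is the set of vertices appearing an odd number of times in $i_1,\ldots,i_p$, then
\begin{equation}\label{eq:paths}
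\sum_{F:\,\partial F=S}\lambda^{|F|}\le Y(\lambda)\sum_{\mathcal M}\prod_{\{a,a'\}\in\mathcal M}T_{i_ai_{a'}}(\lambda),
\end{equation}
where $\mathcal M$ ranges over the perfect matchings of $\{1,\ldots,p\}$.

\begin{lemma}\label{lem:mp}
For every fixed even $p$, we have $m_p\lesssim(N\chi)^{p/2}$.
\end{lemma}

\begin{proof}
By orthonormality, $\E_s|Z_S|\le(\sum_{\partial F=S}\theta^{2|F|})^{1/2}$. With~\eqref{eq:hte} and~\eqref{eq:paths}, this yields
\[
\E_s[Zm_p]\le C\,Y(\theta^2)^{1/2}\Big(\sum_{i,j}T_{ij}(\theta^2)^{1/2}\Big)^{p/2}.
\]
Use subadditivity of the square root for paths of length at most $L$, and Cauchy--Schwarz for the longer ones. Since $N\le b^{L+1}$,
\[
\sum_jT_{ij}(\theta^2)^{1/2}\le C\sum_{\ell\le L}(b\theta)^\ell+C\Big(N\sum_{\ell>L}(b\theta^2)^\ell\Big)^{1/2}\le C'\chi.
\]
Lemmas~\ref{lem:graph}(b) and~\ref{lem:Z} complete the proof.
\end{proof}

Let $A=J/\beta$ be the signed adjacency matrix. Let $A^{(\ell)}_{ij}$ be the sum, over the non-backtracking walks of length $\ell$ from $i$ to $j$, of the product of the signs along the walk. We will use a theorem of Mohanty, O'Donnell and Paredes.

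\begin{proposition}[\cite{MOP}]\label{prop:mop}
Fix $\Delta\ge3$. Consider $\Delta$-regular graphs on $N$ vertices in which every ball of radius $r_N$ contains at most one cycle, where $r_N/(\log\log N)^2\to\infty$. For uniformly random edge signs, w.h.p.\ $\|A\|\le2\sqrt b+o(1)$.
\end{proposition}

The hypothesis holds w.h.p.\ for $G$, with $r_N=\lfloor\frac15\log_bN\rfloor$, by~\cite[Lemma~2.1]{LS}. For $\ell\ge1$, the usual three-term recursion gives
\[
A^{(\ell)}=b^{\ell/2}\big(U_\ell-b^{-1}U_{\ell-2}\big)\big(A/(2\sqrt b)\big),
\]
where $U_\ell$ are the Chebyshev polynomials of the second kind and $U_{-1}=0$. These satisfy $|U_\ell(x)|\le(\ell+1)e^{y\ell}$ for $|x|\le\cosh y$ and $y\ge0$. Hence, for each $\tau>\sqrt b$ there is $C$ such that w.h.p.
\begin{equation}\label{eq:nb}
\|A^{(\ell)}\|\le C\tau^\ell\qquad\text{for all }\ell\ge0.
\end{equation}
This bound does not involve $\beta$.

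Let $\kappa_p(i_1,\ldots,i_p)$ be the joint cumulant of $\sigma_{i_1},\ldots,\sigma_{i_p}$ under $\pi$; it vanishes for odd $p$. Write $|M|_1$ for the sum of the absolute values of the entries of a matrix $M$.

\begin{proposition}\label{prop:cumulants}
Fix an even $p\ge2$, and view $\kappa_p$ as a matrix by dividing its arguments into two nonempty groups. Then $\kappa_p=\kappa'+\kappa''$, where $\|\kappa'\|\lesssim1$ and $|\kappa''|_1\lesssim N^{p/2}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:Z}, it is enough to decompose $K=Z^p\kappa_p$. We start from a formula of Good~\cite{Good}. Let $\omega=e^{2\pi\mathrm i/p}$, take independent samples $(\sigma^{(r)})_{r\in\mathbb Z_p}$ from the Ising measure, and put $\hat\sigma=\sum_r\omega^r\sigma^{(r)}$. The cumulants of $\hat\sigma$ of order $j$ equal $(\sum_r\omega^{rj})\kappa_j$, which vanishes for $j<p$. So its moments of order $p$ equal $p\kappa_p$, and by~\eqref{eq:hte},
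\begin{equation}\label{eq:good}
K(i_1,\ldots,i_p)=\frac1p\sum_{\phi:\{1,\ldots,p\}\to\mathbb Z_p}\omega^{\sum_a\phi(a)}\prod_{r\in\mathbb Z_p}Z_{S_r}.
\end{equation}
Here $S_r$ is the set of vertices appearing an odd number of times among $(i_a)_{\phi(a)=r}$. Expanding the product gives one term for each $\phi$ and each family $(F_r)$ with $\partial F_r=S_r$. The \emph{degree} of the term is $\sum_r|F_r|$, and its \emph{support} is $\bigcup_rF_r$. Let $K_n$ be the sum of the terms of degree $n$. It is real, being the degree-$n$ part of a real polynomial in $\theta$.

Fix a support in which the component of $i_1$ contains $i_a$ for exactly $j<p$ values of $a$. On this component, shift all the labels by $r\mapsto r+1$, both in $\phi$ and in the sets $F_r$. This permutes the terms of degree $n$ with the given support, and multiplies their values by $\omega^j\ne1$. These terms therefore sum to zero. We may thus restrict $K_n$ to \emph{linked} terms, those whose support connects $i_1,\ldots,i_p$. We also recall that an edge set $H$ has at most $2^{\mu(H)}$ subsets $F$ with a prescribed $\partial F$.

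Fix $\theta<\theta_1<b^{-1/2}$, and set
\[
\rho=\frac{\theta}{\theta_1},\qquad n_0=\Big\lfloor\frac{\log N}{10\log(2b)}\Big\rfloor,\qquad n_1=\lfloor\log^2N\rfloor.
\]
We treat three ranges of degrees.

\smallskip\noindent\emph{Degrees above $n_1$.}
Let $Z_{S,n}$ be the degree-$n$ part of $Z_S$. For $|S|\le p$, orthonormality and~\eqref{eq:paths} give
\begin{equation}\label{eq:Zn}
\E_s\sum_n\rho^{-2n}Z_{S,n}^2=\sum_{F:\,\partial F=S}\theta_1^{2|F|}\le CY(\theta_1^2).
\end{equation}
Summing over $S$, we find that w.h.p.\ $|Z_{S,n}|\le N^p\rho^n$ for all $n$ and all such $S$. By~\eqref{eq:good}, the entries of $K_n$ are then at most $p^p(n+1)^pN^{p^2}\rho^n$ in absolute value, and so $|\sum_{n>n_1}K_n|_1=o(1)$.

\smallskip\noindent\emph{Degrees between $n_0$ and $n_1$.}
Let $M=\sum_{n_0<n\le n_1}K_n$ and fix an integer $m\ge1$. Expand $\tr(MM^T)^m$ as a sum over $mp$ vertex indices and over $2m$ linked terms. Let $H$ be the union of their supports, and mark the $mp$ vertices. Consecutive factors share an index, so all the marks lie in one component. A vertex of degree one in $H$ belongs to some $\partial F_r$, and so is marked. As $|H|\le2mn_1$, we have obtained an $mp$-diagram.

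The average over the signs vanishes unless every edge of $H$ is used at least twice. In that case the total degree $n$ is at least $\max\{2mn_0,2|H|\}$, whence $\theta^n\le\rho^{2mn_0}\theta_1^{2|H|}$. Given the diagram, there are at most $p^{2mp}$ choices of the maps $\phi$, and then at most $2^{2mp\mu(H)}$ choices of the edge sets. By Lemma~\ref{lem:graph}(a),
\[
\E_s\|M\|^{2m}\le\E_s\tr(MM^T)^m\le p^{2mp}\rho^{2mn_0}\sum_{mp\text{-diagrams}}2^{2mp\mu(H)}\theta_1^{2|H|}\lesssim N\rho^{2mn_0}.
\]
For a large enough fixed $m$ the right-hand side tends to zero, so $\|M\|\lesssim1$.

\smallskip\noindent\emph{Degrees at most $n_0$.}
Let $K_{\le}=\sum_{n\le n_0}K_n$. A linked term of degree at most $n_0$, marked at $i_1,\ldots,i_p$, gives a $p$-diagram with $|H|\le n_0$. Hence
\[
|K_\le|_1\le p^p(2b)^{n_0}\sum_{p\text{-diagrams}}2^{p\mu(H)}(2b)^{-|H|}\lesssim N^{11/10}.
\]
This finishes the proof for $p\ge4$.

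For $p=2$ we have $K(i,j)=Z\,Z_{\{i\}\triangle\{j\}}$. Let $z_t$ be the sum of the terms of $Z^2$ of degree at most $t$. By Cauchy--Schwarz and~\eqref{eq:Zn}, $\max_t|z_t|\le(\sum_n|Z_{\emptyset,n}|)^2\lesssim1$. Applying~\eqref{eq:nb} with $\sqrt b<\tau<1/\theta$ shows that
\[
\widetilde K=\sum_{\ell=0}^{n_0}z_{n_0-\ell}\,\theta^\ell A^{(\ell)}\qquad\text{satisfies}\qquad\|\widetilde K\|\lesssim1.
\]
Suppose that the ball of radius $n_0$ about $i$ is a tree, and let $\gamma$ be the path in this ball from $i$ to $j$. No cycle of length at most $n_0-|\gamma|$ meets $\gamma$. So the sets $F$ with $\partial F=\{i\}\triangle\{j\}$ and $|F|\le n_0$ are exactly the disjoint unions of $\gamma$ with an arbitrary even set of at most $n_0-|\gamma|$ edges. If $j$ is outside the ball there are no such sets. It follows that $K_\le$ and $\widetilde K$ agree in row $i$.

By Lemma~\ref{lem:graph}(c), the number of remaining rows is $\lesssim b^{2n_0}\le N^{1/5}$. Each row of $\widetilde K$ has absolute sum at most $Cb^{n_0}\max_t|z_t|$. By~\eqref{eq:paths} with $\lambda=1/(2b)$, each row of $K_\le$ has absolute sum at most $C(2b)^{n_0}Y(1/(2b))^2$. Altogether $|K_\le-\widetilde K|_1\lesssim N^{3/10}$, which settles the case $p=2$.
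\end{proof}

\begin{proof}[\textbf{\emph{Proof of the upper bound in~\eqref{eq:para}}}]
It suffices to bound the variance of $f=\sum a_{i_1,\ldots,i_j}\sigma_{i_1}\cdots\sigma_{i_j}$, for $1\le j\le d$, uniformly over tensors with $\|a\|_\infty\le1$. The moment--cumulant formula expresses $\E_\pi[f^2]$ as a sum over the partitions of the $2j$ index positions in two copies of $f$. Call a block \emph{crossing} if it meets both copies. The partitions with no crossing block add up to $(\E_\pi f)^2$.

Fix a nonempty family $\mathcal B$ of disjoint crossing blocks of even size, covering $t$ positions in the first copy and $t'$ in the second. Sum over the partitions whose crossing blocks are exactly $\mathcal B$. In each copy, the cumulants on the uncovered positions recombine into a moment. The contribution of $\mathcal B$ is therefore
\[
\Big\langle u,\Big(\bigotimes_{B\in\mathcal B}\kappa_{|B|}\Big)u'\Big\rangle,\qquad\text{with}\quad\|u\|_\infty\le m_{j-t},\quad\|u'\|_\infty\le m_{j-t'},
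\]
where the rows of each $\kappa_{|B|}$ are indexed by the positions of $B$ in the first copy.

Substitute $\kappa_{|B|}=\kappa'_B+\kappa''_B$ from Proposition~\ref{prop:cumulants} and expand. In each resulting term, first fix the indices of the factors $\kappa''_B$, bound what remains by operator norms, and then sum over the fixed indices. This bounds the contribution of $\mathcal B$ by
\[
m_{j-t}\,m_{j-t'}\prod_{B\in\mathcal B}\Big(N^{|B|/2}\|\kappa'_B\|+|\kappa''_B|_1\Big),
\]
which does not depend on $a$. It vanishes unless $j-t$ and $j-t'$ are even. As $t,t'\ge1$, both are then at most $2k$. By Lemma~\ref{lem:mp} and Proposition~\ref{prop:cumulants}, the last display is
\[
\lesssim(N\chi)^{j-(t+t')/2}N^{(t+t')/2}\le N^d\chi^{2k}.
\]
There are boundedly many families $\mathcal B$, so the proof is complete.
\end{proof}

\section{Lower bounds at low temperature}

We now turn to $b\theta^2\ge1$, where the expansion is no longer available. We show instead that, if $V_1$ is small compared with $N^2$, then nearby spins are correlated as they are on a tree with free boundary. For $b\theta^2>1$ this contradicts~\eqref{eq:nb}. Spectral obstructions of this kind to slow decay of correlations appear in~\cite{BSV,BMR}.

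Let $D_\ell$ be the average of $|\Sigma_{v_0v_\ell}-\theta^\ell s_\gamma|$ over the $N\Delta b^{\ell-1}$ non-backtracking walks $\gamma=(v_0,\ldots,v_\ell)$, where $s_\gamma$ is the product of the signs along the walk. Then
\begin{equation}\label{eq:trace}
\tr(A^{(\ell)}\Sigma)\ge N\Delta b^{\ell-1}(\theta^\ell-D_\ell).
\end{equation}

\begin{lemma}\label{lem:cavity}
For every $\beta>0$ and fixed $\ell\ge1$,
\[
\lim_{\eta\downarrow0}\limsup_{N\to\infty}\E\big[D_\ell\,\mathbf 1\{V_1\le\eta N^2\}\big]=0.
\]
\end{lemma}

\begin{proof}
We again work in the configuration model, with a uniformly chosen non-backtracking walk. Write $w=v_0$, $u=v_{\ell-1}$ and $v=v_\ell$, and let $e$ be the last edge of the walk. Let $\pi'$ be the Ising measure with $e$ deleted. The identity
\[
(\sigma_v-\theta s_e\sigma_u)(1+\theta s_e\sigma_u\sigma_v)=(1-\theta^2)\sigma_v
\]
gives $|\Sigma_{wv}-\theta s_e\Sigma_{wu}|\le2|\E_{\pi'}[\sigma_w\sigma_v]|$. By induction on $\ell$, starting from $D_0=0$, it is enough to prove the lemma with $|\E_{\pi'}[\sigma_w\sigma_v]|$ in place of $D_\ell$.

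Condition on the first $\ell-1$ steps of the walk, and on the half-edge $h$ by which it leaves $u$. Discarding an event of probability $O(1/N)$, we may assume that $h$ has not been paired yet. Fix $r\ge1$. Complete the pairing, and choose distinct edges $e_1,\ldots,e_r$ uniformly among those not on the walk. Delete $e,e_1,\ldots,e_r$, and let $\nu$ be the Ising measure on the remaining signed graph $G^-$. Let $\mathcal P$ consist of the $2r+1$ freed half-edges other than $h$. Given $G^-$, the deleted edges form a uniform perfect matching of $\mathcal P\cup\{h\}$.

For a set $S$ of half-edges, let $\sigma_S$ be the product of the spins at their vertices, with multiplicity. Define
\[
X_S=\max\big\{|\E_\nu[\sigma_S]|,\,|\E_\nu[\sigma_w\sigma_S]|\big\},\qquad X=\max_{\emptyset\ne S\subsetneq\mathcal P}X_S.
\]
Restoring $e_1,\ldots,e_r$, we have
\[
\E_{\pi'}[\sigma_w\sigma_v]=\frac{\E_\nu\big[\sigma_w\sigma_v\prod_a(1+\theta s_{e_a}\sigma_{e_a})\big]}{\E_\nu\big[\prod_a(1+\theta s_{e_a}\sigma_{e_a})\big]}.
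\]
Expand the products. The denominator is at least $1-2^rX$. In the numerator, only one term involves all of $\mathcal P$, and its coefficient is $\pm\theta^r$. Hence
\begin{equation}\label{eq:restore}
|\E_{\pi'}[\sigma_w\sigma_v]|\le2(2^rX+\theta^r),
\end{equation}
this bound being trivial when $2^rX>\frac12$.

To bound $X$, note that $\pi$ and $\nu$ are within a factor $B=e^{2\beta(r+1)}$ of each other pointwise. The event $\mathcal A=\{V_1(\nu)\le B\eta N^2\}$ is determined by $G^-$ and satisfies
\[
\{V_1(\pi)\le\eta N^2\}\subset\mathcal A\subset\{V_1(\pi)\le B^2\eta N^2\}.
\]
Let $X^{(a)}$ be the maximum of $X_S$ over the sets $S\subset\mathcal P$ containing exactly one half of $e_a$. Given $G^-$, fix a set $S$ attaining $X$, one half-edge in $S$ and one in $\mathcal P\setminus S$. These two are matched with probability $1/(2r+1)$. Therefore
\begin{equation}\label{eq:rematch}
\E[X\mathbf 1_{\mathcal A}]\le(2r+1)\sum_{a=1}^r\E\big[X^{(a)}\mathbf 1\{V_1(\pi)\le B^2\eta N^2\}\big].
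\end{equation}

The density of $\nu$ with respect to $\pi$ is the product of $1-\theta s_{e'}\sigma_{e'}$ over the $r+1$ deleted edges $e'$, divided by a constant that is at least $(1-\theta)^{r+1}$. If $x,y$ are the endpoints of $e_a$, expanding this product shows that
\[
X^{(a)}\le C(r)\sum_\Phi\big(|\E_\pi[\sigma_x\Phi]|+|\E_\pi[\sigma_y\Phi]|\big).
\]
Here $\Phi$ ranges over the at most $2^{2r+1}$ multilinear monomials in $\sigma_w$ and the spins at the ends of the deleted edges other than $e_a$. Now condition on the full signed graph, the walk and those other edges. This fixes $\pi$ and the monomials $\Phi$, while $e_a$ is uniform among at least $N$ edges. For each $\Phi$, the conditional mean of the summand is at most
\[
\frac\Delta N\sum_i|\E_\pi[\sigma_i\Phi]|=\frac\Delta N\max_{z\in\{\pm1\}^N}\E_\pi[(z\cdot\sigma)\Phi]\le\frac\Delta N\sqrt{V_1(\pi)}.
\]
With~\eqref{eq:restore} and~\eqref{eq:rematch}, this gives
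\[
\limsup_N\E\big[|\E_{\pi'}[\sigma_w\sigma_v]|\,\mathbf 1\{V_1\le\eta N^2\}\big]\le C(r)\sqrt\eta+2\theta^r.
\]
Let $\eta\downarrow0$, and then $r\to\infty$.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of~\eqref{eq:glass}}}]
The upper bounds hold because $|f|\le(N+1)^d$. For the lower bounds, by~\eqref{eq:from-V1} we only need $V_1\gtrsim N^2$.

Apply~\eqref{eq:nb} with $\sqrt b<\tau<b\theta$, and fix $\ell$ so large that $C\tau^\ell\le\frac12(b\theta)^\ell$. The matrix $\Sigma$ is positive semidefinite with trace $N$, so w.h.p.
\[
\tr(A^{(\ell)}\Sigma)\le N\|A^{(\ell)}\|\le\tfrac12N(b\theta)^\ell.
\]
By~\eqref{eq:trace}, w.h.p.\ $D_\ell\ge\theta^\ell/2$. Lemma~\ref{lem:cavity} then forces $\limsup_N\P(V_1\le\eta N^2)\to0$ as $\eta\downarrow0$.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of~\eqref{eq:crit}}}]
By~\eqref{eq:from-V1}, it suffices to treat $d=1$. Fix an integer $R\ge1$, and let $M=\sum_{\ell=1}^R\theta^\ell A^{(\ell)}$. Suppose that $D_\ell\le\theta^\ell/2$ for all $\ell\le R$. Since $b\theta^2=1$, \eqref{eq:trace} gives $\tr(M\Sigma)\ge NR\Delta/(2b)$.

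Row $i$ of $M$ has Euclidean norm $\sqrt{R\Delta/b}$ whenever the ball of radius $R$ about $i$ is a tree. By Lemma~\ref{lem:graph}(c), w.h.p.\ the other rows contribute $o(N)$ to the trace. On that event, Cauchy--Schwarz shows that the rows $\Sigma_i$ of $\Sigma$ satisfy $\sum_i\|\Sigma_i\|_2\ge\frac13N\sqrt R$. For $z,z'\in\{\pm1\}^N$ we have $\langle z',\Sigma z\rangle\le V_1$, and so $\|\Sigma z\|_1\le V_1$. Averaging over $z$ and using Khintchine's inequality,
\[
V_1\ge\frac1{\sqrt2}\sum_i\|\Sigma_i\|_2\ge\frac15N\sqrt R.
\]
Consequently, for every $\eta>0$,
\[
\P\big(V_1<\tfrac15N\sqrt R\big)\le\sum_{\ell=1}^R\P\big(D_\ell>\theta^\ell/2,\ V_1\le\eta N^2\big)+o(1).
\]
By Lemma~\ref{lem:cavity} the left-hand side tends to zero, and $R$ was arbitrary.
\end{proof}

\section{An application to spectral conditions}

We conclude by proving Theorem~\ref{thm:spectral}. Let $\nabla_if(\sigma)=f(\sigma)-f(\sigma^i)$, where $\sigma^i$ is $\sigma$ with spin $i$ reversed.

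\begin{proof}[\textbf{\emph{Proof of~\eqref{eq:universal}}}]
As in~\cite{GLP}, we iterate the Poincar\'e inequality. Their comparison with the ferromagnet is replaced by Cauchy--Schwarz. Each flip has probability at most $1/N$, so the assumed gap implies that
\begin{equation}\label{eq:poincare}
\var_\pi(f)\le\frac1{2\alpha}\sum_i\E_\pi[(\nabla_if)^2]\qquad\text{for all }f.
\end{equation}
Let $g=z\cdot\sigma$ with $z\in\{\pm1\}^N$. Applying~\eqref{eq:poincare} to $g^q$ gives
\[
\E_\pi[g^{2q}]\le(\E_\pi[g^q])^2+CN\,\E_\pi[(|g|+2)^{2q-2}].
\]
We have $\E_\pi g=0$, and $q\le2q-2$ for $q\ge2$. Induction and H\"older's inequality thus yield $\E_\pi[g^{2q}]\le CN^q$ for every fixed $q$. For even $p$ and independent samples $\sigma,\sigma'$ from $\pi$, it follows that
\[
m_p^2\le N^p\sum_{i_1,\ldots,i_p}\big(\E_\pi[\sigma_{i_1}\cdots\sigma_{i_p}]\big)^2=N^p\,\E_{\pi\otimes\pi}[(\sigma\cdot\sigma')^p]\le CN^{3p/2}.
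\]

Let $W_j$ be the maximum of $\E_\pi[f^2]$ over polynomials of degree at most $j$ with coefficients in $[-1,1]$. For such $f$ we have $\nabla_if=2\sigma_if_i$, where $f_i$ has degree at most $j-1$ and coefficients in $[-1,1]$. Hence
\[
V_j\le CNW_{j-1},\qquad W_j\le V_j+\Big(\sum_{p\le j}m_p\Big)^2\le CNW_{j-1}+CN^{3\lfloor j/2\rfloor}.
\]
Starting from $W_0=1$, we get $W_j\le CN^{j+\lfloor j/2\rfloor}$, and so $V_d\le CNW_{d-1}\le CN^{d+k}$.
\end{proof}

For the examples we need the following result of Eldan, Koehler and Zeitouni.

\begin{proposition}[\cite{EKZ}]\label{prop:ekz}
If the spectrum of $J$ lies in an interval of length $a<1$, then the discrete-time heat-bath Glauber dynamics has spectral gap at least $(1-a)/N$.
\end{proposition}

\begin{proof}[\textbf{\emph{Proof of the lower bounds in Theorem~\ref{thm:spectral}}}]
Consider the spin glass with $\theta=b^{-1/2-\epsilon/4}$, where $\Delta$ is a constant so large that $3\beta\sqrt b\le\epsilon$. By Propositions~\ref{prop:mop} and~\ref{prop:ekz}, w.h.p.\ $\|J\|\le\epsilon$ and the gap is at least $(1-2\epsilon)/N$. As $b\theta^2<1<b\theta$, \eqref{eq:para} gives $V_d\asymp N^{d+(1-\epsilon/2)k}$. Since $k\ge1$, \eqref{eq:sharp} holds w.h.p.

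For the last assertion, take $\beta=(1+\epsilon)/\Delta$, so that $\sum_j|J_{ij}|=1+\epsilon$ for every $i$. For a large constant $\Delta$ we again have $3\beta\sqrt b\le\epsilon$ and $b\theta^2<1<b\theta$. The bounds on $\|J\|$ and on the gap hold as before, and by~\eqref{eq:para}, w.h.p.\ $V_d\ge N^{d+c}$ with $c=\log_b(b\theta)>0$.
\end{proof}

\end{document}
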